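\documentclass[leqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Aad}{\mathcal{A}_{ad}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{Asymptotic Control of Nonexpansive Switch Processes on an Invariant
Compact Set: a Short Proof by Lipschitz Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider controlled piecewise deterministic Markov processes of switch type
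with bounded Lipschitz data and an invariant compact set. Goreac showed that, on
this set, the discounted and the time-averaged value functions converge uniformly
to a common limit under either of two nonexpansivity conditions. The first is an
abstract condition on occupation measures. The second is an explicit condition on
the coefficients, for systems whose switching rates depend only on the mode and on
one component of the control. We give a short, self-contained proof of both
theorems. Under the explicit condition, a Lipschitz envelope of the discounted
value is a subsolution of the Bellman equation, and so it coincides with the
value. This replaces the coupling, the approximation by piecewise constant
policies and the linear programming used in the original proof of the second
theorem. It also needs the explicit condition only on the invariant set.
\end{abstract}

\section{Introduction}

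This paper concerns the long-run behavior of optimal control problems for
piecewise deterministic Markov processes (PDMP, see \cite{Davis84}) of switch
type. The state $Z=(\Gamma,X)$ of such a process consists of a mode in a finite
set and a position in $\R^N$. The position follows a controlled flow, and both
components jump at random times. If $A_t$ is the action that a policy $u$
prescribes at time $t$ and $h$ is the running cost, the Abel and Ces\`aro values
are
\[
v^\delta(z)=\inf_u\,\EE\int_0^\infty\delta e^{-\delta t}h(Z_t,A_t)\,dt,
\qquad
V_T(z)=\inf_u\,\frac1T\,\EE\int_0^T h(Z_t,A_t)\,dt .
\]
The question is whether they have a common uniform limit as $\delta\to0$ and
$T\to\infty$. The limit is allowed to depend on the initial state $z$.

The comparison of the two means starts with Hardy and Littlewood \cite{HL}. For
value functions, uniform convergence of one mean is equivalent to that of the
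other in dynamic programming \cite{LS}, in deterministic control \cite{OV} and in
stochastic games whose values satisfy the Shapley equations \cite{Z}. For PDMP,
the passage from Abel to Ces\`aro values is due to Goreac and Serea \cite{GS14}.
A different problem for PDMP, in which the long-run limit is taken before the
infimum, is studied in \cite{CD}.

Existence of a nonconstant limit under a nonexpansivity condition was proved by
Quincampoix and Renault \cite{QR} for deterministic systems. Given a controlled
trajectory, they construct a second one, from another initial point, that stays
close to it. The construction uses viability, relaxation and measurable selection
theorems. Cannarsa and Quincampoix \cite{CQ} obtained Lipschitz bounds for
discounted control problems and differential games, and studied the limit by PDE
methods. Companion trajectories for diffusions are constructed in \cite{BGQ,LZ}.

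Goreac \cite[Theorems 4 and 7]{G} treated switch PDMP with bounded Lipschitz data
and an invariant compact set $\K$. His first theorem assumes an abstract coupling
condition. Its proof rests on the linear programming representation of
\cite{GS12} and on the Abel-type theorem of \cite{GS14}. His second theorem
assumes an explicit condition on the coefficients, with switching rates that
depend only on the mode and on one component of the control. Its proof has three
further ingredients. The value is approximated with piecewise constant policies,
by Krylov's method \cite{K99,K00}. The process is written as a stochastic
differential equation driven by a random measure. Finally, a companion process is
built, one time step and one jump at a time, and the accumulated errors are
estimated.

We prove both theorems without constructing a companion process. For the second,
consider
\[
\psi(\gamma,x)=\max_{y\in\K}\big\{v^\delta(\gamma,y)-\Lip(h)|x-y|\big\}.
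\]
The Bellman inequality has a drift term, a jump term and a cost term, and the
explicit condition consists of one inequality for each. Using them at a single
maximizer $y$ shows that $\psi$ inherits the Bellman inequality from $v^\delta$.
Dynkin's formula then gives $\psi\le v^\delta$, which says that $v^\delta$ is
$\Lip(h)$-Lipschitz on $\K$. For the first theorem, an envelope with a large slope
yields the one linear programming inequality that is needed. In both cases, the
convergence of $v^\delta$ and of $V_T$ follows from one lower bound on the
accumulated cost. Beyond the construction of the process, we quote only textbook
analysis: Gronwall's lemma, the contraction principle, and the theorems of
Arzel\`a--Ascoli and Rademacher. The coupling and the approximation theorem of
\cite{G} are bypassed, and we do not reprove them.

Several of the ideas are borrowed. The function $\psi$ is the Pasch--Hausdorff
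envelope, a form of sup-convolution \cite{LL}. Obtaining regularity by comparing
$v(y)-v(x)$ with a function of $|x-y|$ is a classical device for viscosity
solutions \cite{IL}. So is the smoothing of subsolutions by sup-convolution and
mollification (see \cite{BC}), and smooth subsolutions are the usual route to
linear programming formulations \cite{FV,GS12}. Our proof that $(v^\delta)$ has
only one cluster point is the PDMP form of an argument of Cannarsa, Gaubert,
Mendico and Quincampoix \cite[Section 3]{CGMQ}. Writing an Abel mean as a mixture
of Ces\`aro means is standard in uniform Tauberian theorems \cite{LS,OV}. Our
contribution is the use of the envelope in place of the coupling, and the short
complete proof that results.

The plan is as follows. Section \ref{S2} describes the model and states two
standard facts. Section \ref{S3} contains the two conditions and the two theorems,
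and Section \ref{S4} revisits the phage $\lambda$ example of \cite{G}. The
theorems are proved in Sections \ref{S5} and \ref{S6}. The Appendix proves the two
standard facts.

\section{Preliminaries}\label{S2}

\subsection{Notations}

We fix a finite set of modes $\M$ and a compact metric space of actions $\UU$. We
put $E=\M\times\R^N$ and, for $S\subset\R^N$, $E_S=\M\times S$. For two states
$z=(\gamma,x)$ and $z'=(\gamma,y)$ with the same mode, $|z-z'|$ means $|x-y|$.
Lipschitz constants, moduli of continuity, gradients $\partial_x$ and convolutions
always refer to the position variable. We write $BUC(E)$ for the bounded uniformly
continuous functions on $E$, and $C_b^1$ for the bounded functions with a bounded
continuous gradient.

\subsection{Construction of the Controlled Switch Process}\label{S22}

The following assumptions, which are those of \cite{G}, are in force throughout.
The drift $f:E\times\UU\to\R^N$, the jump rate $\lambda:E\times\UU\to\R_+$, the
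jump sizes $g_\theta:E\times\UU\to\R^N$ $(\theta\in\M)$ and the cost
$h:E\times\UU\to\R$ are bounded and uniformly continuous. They are $C$-Lipschitz
in the position, uniformly in the other variables. The best such constant for $h$
is $\Lip(h)$, and $\lambda_{\max}=\sup\lambda$.

The new mode is drawn from a probability $Q^0(\gamma,a,\cdot)$ on
$\M\setminus\{\gamma\}$, which is only assumed Borel in $a$. The transition kernel
$Q$ is given by
\[
Q\varphi(z,a)=\sum_{\theta}Q^0(\gamma,a,\theta)\,
\varphi\big(\theta,x+g_\theta(z,a)\big),\qquad z=(\gamma,x).
\]
Since $Q^0$ does not depend on $x$, the functions $Q\varphi(\cdot,a)$, $a\in\UU$,
have a common modulus of continuity when $\varphi\in BUC(E)$.

For a Borel map $\alpha:\R_+\to\UU$, let $\Phi_t^{z,\alpha}=(\gamma,x_t)$, where
$\dot x_t=f(\gamma,x_t,\alpha_t)$ and $x_0=x$. An action $a$ is identified with a
constant map. By Gronwall's lemma,
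\begin{equation}\label{gronwall}
|\Phi_t^{z,\alpha}-\Phi_t^{z',\alpha}|\le e^{Ct}|z-z'| .
\end{equation}

An admissible policy $u\in\Aad$ is a sequence $(u_n)_{n\ge1}$ of Borel maps
$E\times\R_+\to\UU$. Start from $T_0=0$ and $Z_0=z$. Given the history up to a
finite jump time $T_n$, put $\alpha=u_{n+1}(Z_{T_n},\cdot)$ and
$z_s=\Phi_s^{Z_{T_n},\alpha}$. The holding time $T_{n+1}-T_n$ has survival
function $t\mapsto\exp(-\int_0^t\lambda(z_s,\alpha_s)\,ds)$. Until it expires, the
state and the action are $(Z_{T_n+s},A_{T_n+s})=(z_s,\alpha_s)$. If it equals
$s<\infty$, then $Z_{T_{n+1}}$ has law $Q(z_s,\alpha_s,\cdot)$. The expected number
of jumps in $[0,t]$ is at most $\lambda_{\max}t$. We omit $z$ and $u$ from the
notation for $Z$ and $A$.

\subsection{Definitions}

\subsubsection{Invariance}

\begin{definition}
A nonempty closed set $S\subset\R^N$ is \emph{invariant} if, for every $z\in E_S$
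and $u\in\Aad$, the process almost surely stays in $E_S$ at all times.
\end{definition}

If $S$ is invariant, $z=(\gamma,x)\in E_S$ and $a\in\UU$, then
\begin{equation}\label{inv}
\Phi_t^{z,a}\in E_S\ \text{ for all }t\ge0,\qquad
x+g_\theta(z,a)\in S\ \text{ if }\ \lambda(z,a)Q^0(\gamma,a,\theta)>0 .
\end{equation}
To see this, use the constant policy $a$. The first assertion holds because
$T_1>t$ with positive probability. If the second failed, then by continuity an
early first jump to the mode $\theta$ would land outside the closed set $S$, and
such a jump has positive probability.

\subsubsection{Value Functions}

For $z\in E$ and $u\in\Aad$, the accumulated and the discounted costs are
\begin{equation}\label{costs}
\begin{gathered}
c_{z,u}(t)=\EE\int_0^t h(Z_s,A_s)\,ds,\\
J^\delta(z,u)=\EE\int_0^\infty\delta e^{-\delta t}h(Z_t,A_t)\,dt
=\delta^2\int_0^\infty e^{-\delta t}c_{z,u}(t)\,dt ,
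\end{gathered}
\end{equation}
the last equality being Fubini's theorem. The values are
\[
v^\delta(z)=\inf_{u\in\Aad}J^\delta(z,u),\qquad
V_T(z)=\inf_{u\in\Aad}\frac{c_{z,u}(T)}{T}.
\]
None of the conditions or conclusions below changes if we add a constant to $h$ or
multiply it by a positive constant. We therefore assume $0\le h\le1$. Then
$0\le v^\delta\le1$ and $c_{z,u}$ is nondecreasing.

\subsubsection{The Generator and Occupation Measures}

For a continuous function $\varphi$ on $E$, set
\[
D^a\varphi(z)=\liminf_{t\downarrow0}\frac{\varphi(\Phi_t^{z,a})-\varphi(z)}{t},
\qquad
\LL^a\varphi(z)=D^a\varphi(z)+\lambda(z,a)\big(Q\varphi(z,a)-\varphi(z)\big).
\]
At a point where $\varphi$ is differentiable,
$D^a\varphi=\langle f(\cdot,a),\partial_x\varphi\rangle$, so $\LL^a$ is the usual
generator on $C_b^1$. Given $\delta>0$, we call $\varphi$ a \emph{subsolution} on
$E_S$ if
\begin{equation}\label{sub}
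\LL^a\varphi(z)+\delta\big(h(z,a)-\varphi(z)\big)\ge0
\qquad\text{for all }z\in E_S,\ a\in\UU .
\end{equation}
The next two facts are standard (compare \cite{Soner,Davis93}) and do not involve
nonexpansivity. The Appendix proves them under the present assumptions.

\begin{lemma}[Bellman inequality]\label{Bellman}
For every $\delta>0$, the function $v^\delta$ belongs to $BUC(E)$ and is a
subsolution on $E$.
\end{lemma}

\begin{lemma}[Dynkin's formula]\label{Dynkin}
Let $\K$ be compact and invariant, and let $\varphi$ be continuous on $E$ and
Lipschitz on $E_\K$. For $z\in E_\K$, $u\in\Aad$ and $r,t\ge0$,
\[
e^{-rt}\,\EE\varphi(Z_t)-\varphi(z)
=\EE\int_0^te^{-rs}\big(\LL^{A_s}\varphi-r\varphi\big)(Z_s)\,ds .
\]
\end{lemma}

The discounted occupation measure of $(z,u)$ is the probability
\[
\mu^\delta_{z,u}=\int_0^\infty\delta e^{-\delta t}\,
\mathbb{P}\big((Z_t,A_t)\in\cdot\,\big)\,dt
\]
on $E\times\UU$. It satisfies $\int h\,d\mu^\delta_{z,u}=J^\delta(z,u)$. We denote
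by $\Theta^\delta(z)$ the set of all probabilities $\mu$ on $E\times\UU$ such that
\begin{equation}\label{Theta}
\int\big(\delta\varphi(\zeta)-\LL^a\varphi(\zeta)\big)\,\mu(d\zeta,da)
=\delta\varphi(z)\qquad\text{for all }\varphi\in C_b^1 .
\end{equation}

\subsubsection{Lipschitz Envelopes}

Fix $\delta>0$ and an invariant set $S$. The envelope of $v^\delta$ over $S$ with
slope $k\ge0$ is the $k$-Lipschitz function
\[
\psi(\gamma,x)=\max_{y\in S}\big\{v^\delta(\gamma,y)-k|x-y|\big\}.
\]
We use it only when $S$ is compact or $k>0$, so the maximum is attained. If it is
attained at $y$, we call $z'=(\gamma,y)$ a \emph{maximizer} for $z=(\gamma,x)$. By
(\ref{inv}), the point $\Phi_t^{z',b}$ is a competitor in the maximum that defines
$\psi(\Phi_t^{z,a})$. Hence, for all $a,b\in\UU$ and $t\ge0$,
\begin{equation}\label{env}
\psi(\Phi_t^{z,a})-\psi(z)\ \ge\ v^\delta(\Phi_t^{z',b})-v^\delta(z')
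-k\Big(|\Phi_t^{z,a}-\Phi_t^{z',b}|-|z-z'|\Big).
\end{equation}

\section{Assumptions and Main Results}\label{S3}

From now on, $\K\subset\R^N$ is a compact invariant set and $\|\cdot\|$ is the
supremum norm on $E_\K$.

\subsection{The Abstract Nonexpansivity Condition}

\begin{condition}\label{CondA}
For all $\delta,\varepsilon>0$, all $z,z'\in E_\K$ with the same mode and all
$u\in\Aad$, there is a probability $\pi$ on $(E\times\UU)^2$ whose first marginal
is $\mu^\delta_{z,u}$, whose second marginal belongs to $\Theta^\delta(z')$, and
for which
\[
\int|h(\xi)-h(\xi')|\,\pi(d\xi,d\xi')\le\Lip(h)|z-z'|+\varepsilon .
\]
\end{condition}

\subsection{First Main Result (Limit Value under the Abstract Condition)}

\begin{theorem}[{\cite[Theorem 4]{G}}]\label{ThA}
Under the assumptions of Subsection \ref{S22}, let $\K$ be a compact invariant set
on which Condition \ref{CondA} holds. Then there is a continuous function $v^*$ on
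$E_\K$ such that
\begin{equation}\label{concl}
\lim_{\delta\to0}\|v^\delta-v^*\|=0\qquad\text{and}\qquad
\lim_{T\to\infty}\|V_T-v^*\|=0 .
\end{equation}
\end{theorem}

The proof is in Section \ref{S5}.

\subsection{The Explicit Nonexpansive Framework}

\begin{condition}\label{CondB}
The action space is a product $\UU=U_1\times U_2$ of compact metric spaces. For
$z=(\gamma,x)$ and $a=(a_1,a_2)$, both $\lambda(z,a)$ and $Q^0(\gamma,a,\cdot)$
depend only on $(\gamma,a_1)$. Moreover, for all $z=(\gamma,x)$ and $z'=(\gamma,y)$
in $E_\K$ and all $a\in\UU$, there is $b\in\UU$ with $b_1=a_1$ such that
\begin{align}
\langle f(z,a)-f(z',b),\,x-y\rangle&\le0,\label{Nf}\\
|x+g_\theta(z,a)-y-g_\theta(z',b)|&\le|x-y|\qquad\text{for all }\theta\in\M,
\label{Ng}\\
|h(z,a)-h(z',b)|&\le\Lip(h)|x-y|.\label{Nh}
\end{align}
\end{condition}

\begin{remark}
In \cite[Condition 5]{G} the three inequalities are written in the form
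$\sup_{a_2}\inf_{b_2}\max\{\cdots\}\le0$. This is equivalent, because the infimum
of a continuous function over $U_2$ is attained. They are imposed there for all
$x,y\in\R^N$, whereas we need them only for $x,y\in\K$.
\end{remark}

\subsection{Second Main Result (Limit Value under the Explicit Condition)}

\begin{theorem}\label{ThB}
Under the assumptions of Subsection \ref{S22}, let $\K$ be a compact invariant set
on which Condition \ref{CondB} holds. Then (\ref{concl}) holds for some continuous
function $v^*$ on $E_\K$.
\end{theorem}

This contains \cite[Theorem 7]{G}. The proof is in Section \ref{S6}. Neither
theorem requires $\K$ to be convex or to have a regular boundary.

\section{Example of Application}\label{S4}

In the phage $\lambda$ model of \cite[Section 4.3]{G}, the mode describes the
promoter, and the position $x\in\K=[0,m]^2$ gives the concentrations of the
repressor and of its dimer. Here $U_1=U_2=[0,1]$, and the switching rates depend
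only on the mode and on $a_1$. On $\K$, each jump is a translation followed by the
projection $\Pi$ onto $\K$, and
\[
f(\gamma,x,a)=a_1a_2\Big(-\frac{2x_1^2}{m}+2x_2-x_1,\ \frac{x_1^2}{m}-x_2\Big).
\]
We extend $f$ and $g_\theta$ to $\R^2$ by evaluating them at $\Pi x$. The drift
does not point outward on any side of the square, so $\K$ is invariant.

Take $b=a$. Then (\ref{Nh}) is automatic, and (\ref{Ng}) holds because $\Pi$ is
$1$-Lipschitz. For $x,y\in\K$, put $p=x-y$ and $s=(x_1+y_1)/m\in[0,2]$. As
computed in \cite{G}, the left side of (\ref{Nf}) equals
\[
-a_1a_2\big((2s+1)p_1^2-(s+2)p_1p_2+p_2^2\big).
\]
This is nonpositive, since the discriminant is $s(s-4)\le0$. Theorem \ref{ThB}
therefore applies to every cost allowed in Subsection \ref{S22}, and no
nonexpansivity has to be checked outside $\K$.

\section{Proof of the First Main Result (Theorem \ref{ThA})}\label{S5}

Step 1 gives a Lipschitz bound for $v^\delta$ that does not depend on $\delta$.
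Step 2 shows that any such bound implies (\ref{concl}). Only Step 2 is used again
for Theorem \ref{ThB}.

\subsection{Step 1: A Lipschitz Bound for the Abel Values}

We need one inequality from the linear programming formulation of \cite{GS12}, and
we prove it directly.

\begin{lemma}\label{LP}
If $\delta>0$, $z_0\in E$ and $\mu\in\Theta^\delta(z_0)$, then
$v^\delta(z_0)\le\int h\,d\mu$.
\end{lemma}

\begin{proof}
Write $v=v^\delta$ and $B=\lambda(Qv-v)+\delta(h-v)$. By Lemma \ref{Bellman},
$D^av\ge-B(\cdot,a)$, and $v$ and all the functions $B(\cdot,a)$ have a common
nondecreasing modulus of continuity $\omega$.

Let $\psi_k$ be the envelope of $v$ over $\R^N$ with slope $k\ge1$, and let $z'$ be
a maximizer for $z$. From $\psi_k(z)\ge v(z)$ we get $k|z-z'|\le v(z')-v(z)\le1$.
Thus $|z-z'|\le1/k$, and then
\[
k|z-z'|\le\omega(1/k),\qquad0\le\psi_k(z)-v(z)\le\omega(1/k).
\]
By (\ref{env}) with $b=a$, and by (\ref{gronwall}),
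\[
D^a\psi_k(z)\ge-B(z',a)-Ck|z-z'|\ge-B(z,a)-(C+1)\,\omega(1/k).
\]

Let $\varphi_k\in C_b^1$ be the convolution of $\psi_k$ with a smooth probability
density supported in the ball of radius $k^{-2}$. Then
$|\varphi_k-v|\le\omega(1/k)+1/k$. By Rademacher's theorem,
$\partial_x\varphi_k(z)$ is an average of gradients $p=\partial_x\psi_k(\zeta)$ at
points of differentiability $\zeta$ with $|\zeta-z|\le k^{-2}$. Since $|p|\le k$,
each of them satisfies
\[
\langle f(z,a),p\rangle\ge D^a\psi_k(\zeta)-\frac Ck
\ge-B(z,a)-(C+2)\,\omega(1/k)-\frac Ck .
\]
The same lower bound holds for the average $D^a\varphi_k(z)$. As $\varphi_k\to v$
uniformly, there are constants $\varepsilon_k\to0$ such that
\[
\LL^a\varphi_k+\delta(h-\varphi_k)\ge-\varepsilon_k\qquad\text{on }E\times\UU .
\]
Integrating against $\mu$ and using (\ref{Theta}) gives
$\delta\varphi_k(z_0)\le\delta\int h\,d\mu+\varepsilon_k$. Let $k\to\infty$.
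\end{proof}

Now assume Condition \ref{CondA}. As in \cite{G}, we apply the inequality of Lemma
\ref{LP} to the second marginal of $\pi$:
\[
v^\delta(z')\le\int h(\xi')\,\pi(d\xi,d\xi')
\le J^\delta(z,u)+\Lip(h)|z-z'|+\varepsilon .
\]
Take the infimum over $u$ and $\varepsilon$, and exchange $z$ and $z'$. This shows
that every $v^\delta$ is $\Lip(h)$-Lipschitz on $E_\K$.

\subsection{Step 2: Passage to the Limit}

The following proposition completes the proof of Theorem \ref{ThA}.

\begin{proposition}\label{Limit}
Let $\K$ be compact and invariant. If the functions $v^\delta$, $\delta>0$, have a
common Lipschitz constant on $E_\K$, then (\ref{concl}) holds for some continuous
$v^*$.
\end{proposition}

\begin{proof}
By the Arzel\`a--Ascoli theorem, $(v^\delta)$ is relatively compact in $C(E_\K)$.
Let $v^*=\lim_n v^{\beta_n}$, with $\beta_n\to0$, be any cluster point, and put
$\varepsilon_\beta=\|v^\beta-v^*\|$ for $\beta>0$.

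\emph{A lower bound on the accumulated cost.} Fix $z\in E_\K$ and $u\in\Aad$, and
write $c=c_{z,u}$. Lemma \ref{Bellman} and Lemma \ref{Dynkin} with $r=0$ give
\begin{equation}\label{basic}
v^\beta(z)-\EE v^\beta(Z_t)\le\beta\Big(c(t)-\int_0^t\EE v^\beta(Z_s)\,ds\Big).
\end{equation}
The right side is at most $\beta t$. Letting $\beta=\beta_n\to0$ yields
$\EE v^*(Z_t)\ge v^*(z)$ for all $t$. Hence, for every $\beta>0$, the integrand in
(\ref{basic}) is at least $v^*(z)-\varepsilon_\beta$. The left side of
(\ref{basic}) is at least $-1$, so
\begin{equation}\label{R}
R(t):=c(t)-t\big(v^*(z)-\varepsilon_\beta\big)+\frac1\beta\ \ge\ 0
\qquad\text{for all }t\ge0 .
\end{equation}
By (\ref{costs}), for every $\delta>0$,
\begin{equation}\label{RL}
\delta^2\int_0^\infty e^{-\delta t}R(t)\,dt
=J^\delta(z,u)-v^*(z)+\varepsilon_\beta+\frac\delta\beta .
\end{equation}

\emph{Abel values.} By (\ref{R}) and (\ref{RL}),
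$v^\delta\ge v^*-\varepsilon_\beta-\delta/\beta$ on $E_\K$. Let $\delta\to0$ and
then $\beta=\beta_n\to0$. It follows that every cluster point is at least $v^*$.
Since $v^*$ was an arbitrary cluster point, there is only one. Therefore
$\varepsilon_\delta\to0$ as $\delta\to0$.

\emph{Ces\`aro values.} Given $T$, take
\[
\delta=1/T,\qquad\beta=\sqrt\delta,\qquad
\eta=\varepsilon_\delta+\varepsilon_\beta+\delta+\sqrt\delta .
\]
The number $\eta$ does not depend on $z$ and tends to $0$ as $T\to\infty$, so we
may assume $\eta\le1$. Since $R(T)\ge0$ for every policy,
$V_T(z)\ge v^*(z)-\eta$.

For the upper bound, choose $u$ with $J^\delta(z,u)\le v^\delta(z)+\delta$. The
substitution $t=sT$ in (\ref{RL}) gives
\[
\int_0^\infty e^{-s}\,\frac{R(sT)}{T}\,ds\le\eta .
\]
As $R$ is continuous and nonnegative, some $s\in[1,1+\sqrt\eta\,]$ satisfies
$R(sT)/T\le e^2\sqrt\eta$. Since $c$ is nondecreasing and $v^*\le1$,
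\[
V_T(z)\le\frac{c(sT)}{T}\le s\,v^*(z)+\frac{R(sT)}{T}
\le v^*(z)+(1+e^2)\sqrt\eta .\qedhere
\]
\end{proof}

\section{Proof of the Second Main Result (Theorem \ref{ThB})}\label{S6}

Assume Condition \ref{CondB} and fix $\delta>0$. Write $v=v^\delta$, and let $\psi$
be the envelope of $v$ over $\K$ with slope $\Lip(h)$.

\subsection{Step 1: The Envelope is a Subsolution}

\begin{lemma}\label{Key}
The function $\psi$ is a subsolution on $E_\K$.
\end{lemma}

\begin{proof}
Fix $z=(\gamma,x)\in E_\K$ and $a\in\UU$. Let $z'=(\gamma,y)$ be a maximizer for
$z$, so that
\[
\psi(z)=v(z')-d,\qquad\text{where }d=\Lip(h)|x-y|.
\]
Choose $b$ as in Condition \ref{CondB}, taking $b=a$ if $x=y$. We compare the three
terms of (\ref{sub}) for $\psi$ at $(z,a)$ with those for $v$ at $(z',b)$.

\emph{Drift.} We have $|\Phi_t^{z,a}-\Phi_t^{z',b}|\le|x-y|+o(t)$ as
$t\downarrow0$. If $x\ne y$, this is because the derivative of the distance at
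$t=0$ is the left side of (\ref{Nf}) divided by $|x-y|$. If $x=y$, the two flows
coincide. By (\ref{env}),
\[
D^a\psi(z)\ge D^bv(z').
\]

\emph{Jumps.} Since $b_1=a_1$, the rate $\lambda Q^0$ of jumping to a mode $\theta$
is the same at $(z,a)$ and at $(z',b)$. When this rate is positive,
$y+g_\theta(z',b)$ lies in $\K$ by (\ref{inv}). The definition of $\psi$ and
(\ref{Ng}) then give
$\psi(\theta,x+g_\theta(z,a))\ge v(\theta,y+g_\theta(z',b))-d$. Subtract
$\psi(z)=v(z')-d$, multiply by the rate and sum over $\theta$:
\[
\lambda(z,a)\big(Q\psi(z,a)-\psi(z)\big)\ge\lambda(z',b)\big(Qv(z',b)-v(z')\big).
\]

\emph{Cost.} By (\ref{Nh}), $h(z,a)\ge h(z',b)-d$, so
\[
\delta\big(h(z,a)-\psi(z)\big)\ge\delta\big(h(z',b)-v(z')\big).
\]

Add the three inequalities. The sum of their right sides is nonnegative by Lemma
\ref{Bellman}.
\end{proof}

\subsection{Step 2: Conclusion}

Apply Lemma \ref{Dynkin} to $\psi$ with $r=\delta$. By Lemma \ref{Key}, for
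$z\in E_\K$ and $u\in\Aad$,
\[
\psi(z)\le\EE\int_0^t\delta e^{-\delta s}h(Z_s,A_s)\,ds
+e^{-\delta t}\,\EE\psi(Z_t).
\]
Let $t\to\infty$ and take the infimum over $u$. This gives $\psi\le v^\delta$ on
$E_\K$, that is,
\[
v^\delta(\gamma,y)-\Lip(h)|x-y|\le v^\delta(\gamma,x)
\qquad\text{for all }\gamma\in\M,\ x,y\in\K .
\]
So every $v^\delta$ is $\Lip(h)$-Lipschitz on $E_\K$, and Theorem \ref{ThB} follows
from Proposition \ref{Limit}. \qed

\section{Appendix}

\subsection{Proof of Lemma \ref{Bellman}}

We use the classical reduction to the first jump \cite{Soner,Davis93}. For $z\in E$
and a Borel map $\alpha:\R_+\to\UU$, put $z_t=\Phi_t^{z,\alpha}$ and
$\rho_t=\exp(-\int_0^t(\delta+\lambda(z_s,\alpha_s))\,ds)$. For
$\varphi\in BUC(E)$, define
\[
F\varphi(z,\alpha)=\int_0^\infty\rho_t\,(\delta h+\lambda Q\varphi)(z_t,\alpha_t)\,dt,
\qquad G\varphi(z)=\inf_\alpha F\varphi(z,\alpha).
\]
The integrand is bounded by a constant times $e^{-\delta t}$. By (\ref{gronwall}),
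it is uniformly continuous in $z$, uniformly in $\alpha$ and in $t$ from a bounded
interval. So the functions $F\varphi(\cdot,\alpha)$ have a common modulus of
continuity, and $G$ maps $BUC(E)$ into itself. Moreover,
\[
\int_0^\infty\rho_t\,\lambda(z_t,\alpha_t)\,dt=1-\delta\int_0^\infty\rho_t\,dt
\le\kappa:=\frac{\lambda_{\max}}{\delta+\lambda_{\max}}<1 .
\]
Hence $G$ is a contraction, and $\EE e^{-\delta T_n}\le\kappa^n$ for every policy.
Let $w\in BUC(E)$ be the fixed point of $G$.

We claim that $w=v^\delta$. In what follows, terms with an infinite jump time in
the discount factor are zero. By the construction of the process, the conditional
expectation of
\[
\int_{T_n}^{T_{n+1}}\delta e^{-\delta t}h(Z_t,A_t)\,dt
+e^{-\delta T_{n+1}}w(Z_{T_{n+1}}),
\]
given the history up to $T_n$, is
$e^{-\delta T_n}Fw(Z_{T_n},u_{n+1}(Z_{T_n},\cdot))$. Summing over $n$ gives
\[
J^\delta(z,u)-w(z)=\sum_{n\ge0}\EE\Big[e^{-\delta T_n}
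\Big(Fw\big(Z_{T_n},u_{n+1}(Z_{T_n},\cdot)\big)-w(Z_{T_n})\Big)\Big].
\]
Every term is nonnegative, so $v^\delta\ge w$. Conversely, let $\varepsilon>0$. The
open sets $\{Fw(\cdot,\alpha)<w+\varepsilon\}$ cover $E$, so countably many of
them do, say those of $\alpha^1,\alpha^2,\dots$ For every $n$, set
$u_n(\zeta,\cdot)=\alpha^i$, where $i$ is the first index whose set contains
$\zeta$. This policy is admissible, and for it the sum is at most
$\varepsilon/(1-\kappa)$. The claim follows.

Finally, fix $a\in\UU$ and $t>0$, and restrict the infimum in $w=Gw$ to those
$\alpha$ that equal $a$ on $[0,t)$. Optimizing over the rest of $\alpha$ gives
\[
w(z)\le\int_0^t\rho_s\,(\delta h+\lambda Qw)(z_s,a)\,ds+\rho_t\,w(z_t).
\]
By continuity, the right side equals
$w(z_t)+t\big[\lambda(Qw-w)+\delta(h-w)\big](z,a)+o(t)$. Subtract $w(z)$, divide by
$t$ and let $t\downarrow0$ to obtain (\ref{sub}). \qed

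\subsection{Proof of Lemma \ref{Dynkin}}

The function $(z,a)\mapsto D^a\varphi(z)$ is Borel, because the lower limit can be
taken along rational times. It is bounded on $E_\K\times\UU$ by (\ref{inv}).

Between jumps, $s\mapsto\varphi(Z_s)$ is Lipschitz. For almost every $s$, it is
differentiable and the position has derivative $f(Z_s,A_s)$. At such a time, the
points $Z_{s+\tau}$ and $\Phi_\tau^{Z_s,A_s}$ of $E_\K$ are at distance $o(\tau)$ as
$\tau\downarrow0$. So the derivative of $\varphi(Z_s)$ is $D^{A_s}\varphi(Z_s)$,
and
\begin{align*}
e^{-rt}\varphi(Z_t)-\varphi(z)
={}&\int_0^te^{-rs}\big(D^{A_s}\varphi-r\varphi\big)(Z_s)\,ds\\
&+\sum_{n\ge1}1_{\{T_n\le t\}}\,e^{-rT_n}
\big(\varphi(Z_{T_n})-\varphi(Z_{T_n-})\big).
\end{align*}
Given the history up to $T_{n-1}$, the density of $T_n$ is the jump rate times its
survival function. The $n$-th term of the sum therefore has expectation
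\[
\EE\int_{T_{n-1}\wedge t}^{T_n\wedge t}e^{-rs}\,\lambda(Z_s,A_s)
\big(Q\varphi(Z_s,A_s)-\varphi(Z_s)\big)\,ds .
\]
The number of jumps in $[0,t]$ is integrable, so we may sum over $n$. This gives
the formula. \qed

\begin{thebibliography}{99}

\bibitem{BC} G. Barles and E. Chasseigne, \emph{An illustrated guide of the modern
approaches of Hamilton--Jacobi equations and control problems with
discontinuities}, arXiv:1812.09197.

\bibitem{BGQ} R. Buckdahn, D. Goreac and M. Quincampoix, Existence of asymptotic
values for nonexpansive stochastic control systems, \emph{Appl. Math. Optim.} 70
(2014), 1--28.

\bibitem{CGMQ} P. Cannarsa, S. Gaubert, C. Mendico and M. Quincampoix, Analysis of
the vanishing discount limit for optimal control problems in continuous and
discrete time, arXiv:2306.07234.

\bibitem{CQ} P. Cannarsa and M. Quincampoix, Vanishing discount limit and
nonexpansive optimal control and differential games, \emph{SIAM J. Control Optim.}
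53 (2015), 1789--1814.

\bibitem{CD} O. L. V. Costa and F. Dufour, Average continuous control of piecewise
deterministic Markov processes, arXiv:0809.0477.

\bibitem{Davis84} M. H. A. Davis, Piecewise-deterministic Markov processes: a
general class of non-diffusion stochastic models, \emph{J. Roy. Statist. Soc. Ser.
B} 46 (1984), 353--388.

\bibitem{Davis93} M. H. A. Davis, \emph{Markov Models and Optimization}, Chapman
\& Hall, 1993.

\bibitem{FV} W. H. Fleming and D. Vermes, Convex duality approach to the optimal
control of diffusions, \emph{SIAM J. Control Optim.} 27 (1989), 1136--1155.

\bibitem{G} D. Goreac, Asymptotic control for a class of piecewise deterministic
Markov processes associated to temperate viruses, arXiv:1505.07557 (2015).

\bibitem{GS12} D. Goreac and O.-S. Serea, Linearization techniques for controlled
piecewise deterministic Markov processes; application to Zubov's method,
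\emph{Appl. Math. Optim.} 66 (2012), 209--238.

\bibitem{GS14} D. Goreac and O.-S. Serea, Uniform assymptotics in the average
continuous control of piecewise deterministic Markov processes: vanishing
approach, \emph{ESAIM Proc. Surveys} 45 (2014), 168--177.

\bibitem{HL} G. H. Hardy and J. E. Littlewood, Tauberian theorems concerning power
series and Dirichlet's series whose coefficients are positive, \emph{Proc. London
Math. Soc.} 13 (1914), 174--191.

\bibitem{IL} H. Ishii and P.-L. Lions, Viscosity solutions of fully nonlinear
second-order elliptic partial differential equations, \emph{J. Differential
Equations} 83 (1990), 26--78.

\bibitem{K99} N. V. Krylov, Approximating value functions for controlled
degenerate diffusion processes by using piece-wise constant policies,
\emph{Electron. J. Probab.} 4 (1999), paper 2.

\bibitem{K00} N. V. Krylov, On the rate of convergence of finite-difference
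approximations for Bellman's equations with variable coefficients, \emph{Probab.
Theory Related Fields} 117 (2000), 1--16.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert
spaces, \emph{Israel J. Math.} 55 (1986), 257--266.

\bibitem{LS} E. Lehrer and S. Sorin, A uniform Tauberian theorem in dynamic
programming, \emph{Math. Oper. Res.} 17 (1992), 303--307.

\bibitem{LZ} J. Li and N. Zhao, Representation of asymptotic values for
nonexpansive stochastic control systems, arXiv:1708.02335.

\bibitem{OV} M. Oliu-Barton and G. Vigeral, A uniform Tauberian theorem in optimal
control, arXiv:1004.4174.

\bibitem{QR} M. Quincampoix and J. Renault, On the existence of a limit value in
some nonexpansive optimal control problems, \emph{SIAM J. Control Optim.} 49
(2011), 2118--2132.

\bibitem{Soner} H. M. Soner, Optimal control with state-space constraint II,
\emph{SIAM J. Control Optim.} 24 (1986), 1110--1122.

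\bibitem{Z} B. Ziliotto, A Tauberian theorem for nonexpansive operators and
applications to zero-sum stochastic games, arXiv:1501.06525.

\end{thebibliography}

\end{document}
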